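\documentclass[draftclsnofoot, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\dv}{\operatorname{div}_1}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Control on the Fly of Arbitrarily Rough Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with reach-avoid problems that must be solved in a single run of an unknown system. Existing guarantees need a bound on the Lipschitz constant of the dynamics, and actuators that overcome the drift at every point of the route. We remove both requirements for a class of systems of relative degree $r\geq 2$, including mechanical systems whose drift and input matrix depend arbitrarily roughly on time and position. We construct a random input signal of arbitrarily small amplitude which makes every system in the class move like its local spatial average. A myopic controller then learns the averaged dynamics on the fly, provided that they vary slowly, and follows any prescribed route that is feasible for them. The route may be time-optimal, and the true drift may exceed the control authority by any factor. When averages are taken over a distance $\ell$, the probability of failure is at most $\exp(-c\ell^{-1/r})$. We prove that no controller improves on this exponent, and that no deterministic controller provides any such guarantee.
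\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} an aircraft that has lost most of its control authority and has to reach a runway through gusts and buffeting. The forces acting on it are unknown, can change over very short distances, and can be far stronger than its remaining actuators. Averaged over some distance, however, they may be mild. This paper asks whether mild averages are enough to complete the task on the first attempt.

Ornik, Israel, and Topcu \cite{OIT} posed the reach-avoid problem for a system that is unknown and can be run only once. Their \emph{myopic} controller applies short test inputs, called wiggles, to learn the velocities available at the current state, and selects the one preferred by a goodness function. The selection is nearly optimal if the wiggles are short enough in terms of the Lipschitz constant of the dynamics. They regarded prior knowledge of such bounds as hard to dispense with, and left open the relationship between myopic optimality and the reach-avoid objective. Later work obtained guarantees through data-driven differential inclusions \cite{Dje,Mes} and guaranteed reachable sets \cite{Sha,Men,RPC}. These results also use a known Lipschitz bound, and they certify a motion through the velocities available at individual points. They cannot certify a route along which the drift repeatedly overpowers the actuators.

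We show that wiggles with \emph{random durations} do something that wiggles of fixed duration cannot: they replace the dynamics by their local average. Our main result, Theorem~\ref{main}, makes this statement precise, with constants independent of the Lipschitz constant of the system. Regularity is needed only in the directly actuated variables, e.g., in the velocity of a mechanical system. As a consequence, the guarantee of \cite{OIT} carries over to the averaged dynamics, at a sampling rate set by those dynamics alone, and yields solutions to reach-avoid and avoid problems. Lower bounds show that randomization is necessary and that the failure probability has the optimal exponent.

Three lines of earlier work are close to this result. Classical dither \cite{Zam} smooths a nonlinearity by injecting a signal directly into its argument. In our setting the signal has to reach that argument through the dynamics, against forces much larger than itself. White noise is known to regularize chains of integrators \cite{CdRM} and kinetic equations with rough coefficients \cite{GIMV}. However, white noise is not an admissible input, and a bounded approximation of it is faithful only above some scale, while our systems can contain arbitrarily small traps. Finally, Burago, Ivanov, and Novikov \cite{BIN} proved that a slow vehicle can reach any point in a fast incompressible flow with small mean drift; see also \cite{KS}. That theorem concerns the existence of a control for a known, fully actuated system with the identity as its input matrix. Our systems are unknown, have fewer inputs than states, and have a rough input matrix.

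The proof borrows three ideas. The use of slowly growing entropy goes back to Nash \cite{Nas} and to Kaimanovich and Vershik \cite{KV}, and is applied to divergence-free drifts in \cite{KT}. Lemma~\ref{freq} is a variant of velocity averaging \cite{GLPS,Bou}, and the functional in Lemma~\ref{coer} is modeled on those used in hypocoercivity \cite{DMS}. To our knowledge, the resulting estimate for bounded noise and arbitrarily rough coefficients is new.

Section~\ref{probdef} describes the systems and objectives, and Section~\ref{algov} presents the random signal and the controller. Section~\ref{bounds} states the performance bounds, and Section~\ref{limits} shows in what sense they are optimal. Sections~\ref{future} and \ref{conc} contain open questions and concluding remarks. The proofs are in the appendices.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, the induced matrix norm, and the measure of a subset of $\RR$. The norm of $L^p(\RR^n)$ is $\|\cdot\|_p$, and $\hat h$ is the unitary Fourier transform of $h$. The standard basis of $\RR^m$ is $e_1,\ldots,e_m$, and $e_0=0$. Positive constants $c$ and $C$ may change from line to line.

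\section{Problem Definition}
\label{probdef}

Let $r\geq 2$ and $x=(x_1,\ldots,x_r)\in\RR^n$, where $x_j\in\RR^{m_j}$ and $m_1=m$. We consider the system
\begin{equation}
\label{sys}
\dot x_1=f(t,x)+g(t,x)u,\qquad \dot x_{j+1}=A_jx_j,\quad j=1,\ldots,r-1,
\end{equation}
with $u\in\cU=[-1,1]^m$ and constant matrices $A_j$ of full row rank. This is the normal form of feedback linearizable systems. For $r=2$ and $A_1=I$, it describes a mechanical system with velocity $x_1$ and position $x_2$. We write $Ax=(0,A_1x_1,\ldots,A_{r-1}x_{r-1})$. The state is measured exactly. We are interested in its behavior in a compact set $\cX$ containing the initial state $x_0$, and we denote the exit time from $\cX$ by $T_\cX$.

The functions $f$ and $g$ are defined on $\RR\times\RR^n$ and satisfy the following assumptions.
\begin{enumerate}[label=A\arabic*]
\item They are Lipschitz, with an arbitrary constant, and $|f|,|g|\leq M_0$.
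\item They are $K$-Lipschitz in the variable $x_1$.
\item For some $\gamma>0$, every convex combination of the values of $g$ on a ball of radius $\gamma$ has smallest singular value at least $\gamma$.
\end{enumerate}
The Lipschitz constant in A1 makes trajectories well defined, but enters neither the controller nor the bounds. Assumption A3 holds, for instance, if $g+g^{\top}\geq 2\gamma I$. It also holds, for a suitable $\gamma$, if $g$ is uniformly continuous with a bounded inverse. In particular, it does not reveal the control directions.

We call $A$, $\cX$, $M_0$, and $\gamma$ the \emph{data}. All constants below may depend on the data. We impose three requirements, of which the first two come from \cite{OIT}.
\begin{enumerate}[label=R\arabic*]
\item The controller does not know $f$ or $g$.
\item The controller has a single run.
\item No bound on the Lipschitz constant in A1 is available.
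\end{enumerate}
The controller may use random numbers. The system is fixed before the run, so it may depend on the controller but not on those numbers.

\begin{problem}[Reach-avoid Problem \cite{OIT}]
\label{rap}
Given a horizon $T$, an obstacle $\cB$, and a target $\cT$, keep the state outside $\cB$ on $[0,T]$ and inside $\cT$ on $[T',T]$, with $T'$ as small as possible.
\end{problem}

The \emph{avoid problem} has no target, and asks to stay outside $\cB$ for as long as possible. We will solve both problems under conditions on local averages. In time $s$, a bounded input changes $x_j$ by an amount of order $s^j$. Hence, the natural sets to average over are the boxes
$$Q_s=[-s,s]^{m_1}\times[-s^2,s^2]^{m_2}\times\cdots\times[-s^r,s^r]^{m_r}.$$

\begin{definition}
Let $\sigma>0$, and let $\mu$ be a probability measure on $Q_\sigma$. The \emph{averaged dynamics} are
$$\bar f(t,x)=\int f(t,x+z)\,d\mu(z),\qquad \bar g(t,x)=\int g(t,x+z)\,d\mu(z).$$
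A pair $(f^\circ,g^\circ)$ of $M_1$-Lipschitz functions bounded by $M_0$ is a \emph{coarse model with resolution $\sigma$ and error $\beta$} if, for some such $\mu$, $|\bar f-f^\circ|+|\bar g-g^\circ|\leq\beta$ on $[0,\infty)\times\cX$.
\end{definition}

The variable $x_r$ is thus averaged over a distance $\ell=\sigma^r$. The controller will know neither $\mu$ nor the coarse model.

\begin{example}
\label{ex}
Let $\ddot q=-M_0\sin(\pi q/\ell)+u$, with $M_0\geq 2$ and $q(0)=\dot q(0)=0$. Here $K=0$, and $\ddot q=u$ is a coarse model with resolution $\sqrt\ell$ and error $0$. A controller that myopically maximizes acceleration applies $u=1$. By conservation of energy, it remains in $|q|<\ell$ forever. One could escape from this particular well by pumping energy into it. Our assumptions, however, also permit wells of all sizes which move and deform arbitrarily quickly, together with an equally irregular input gain.
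\end{example}

\section{Learn-Control Algorithm}
\label{algov}

The input has the form $u=v+\xi$. The \emph{command} $v$ takes values in $\cU_a=[-1+a,1-a]^m$, and $\xi$ is a random open-loop signal with $|\xi|\leq a$.

Let us first give the idea behind $\xi$. Under A2, system \eqref{sys} nearly preserves volume over short times. If different wiggles lead to noticeably different distributions of the state, a random choice among them therefore raises the entropy of the state. The entropy cannot rise for long, because the reachable set grows only polynomially. Hence, most of the time, wiggles hardly change the distribution. We will show that this forces the distribution to be locally uniform, so that the state samples the dynamics evenly. Since the state starts from a single point, it has to be spread out one scale at a time.

A \emph{wiggle of length $l$} is generated by drawing $I\in\{0,\ldots,m\}$ and $S\in[0,l]$ uniformly. It equals $ae_I$ on $[0,S)$ and $0$ on $[S,l)$. A \emph{stage with parameters $(s,L)$}, where $L$ is an integer, consists of $L^7$ consecutive wiggles of length $L^2s$. It lasts for time $L^9s$. All random draws are independent.

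\begin{definition}[Random Signal]
\label{signal}
Given $a$, $\sigma$, and $L$, put
$$s_j=2^{-j}\sigma\quad(j\geq 0),\qquad L_0=L^2,\qquad L_j=j^{8r}L\quad(j\geq 1),\qquad\tau=L^{18}\sigma.$$
For $j\geq 1$, draw $T_j$ uniformly from $[0,L_j^9s_j]$. Let $t_j=\sum_{i>j}T_i$ for $j\geq 0$. On $[t_j,t_{j-1})$, $j\geq1$, the signal $\xi$ is the initial part of a stage with parameters $(s_j,L_j)$. On $[t_0,\tau)$, it is the initial part of a stage with parameters $(s_0,L_0)$. The construction is repeated independently on each \emph{period} $[k\tau,(k+1)\tau)$.
\end{definition}

We have $t_0\leq CL^9\sigma$, so the definition makes sense for large $L$. It does not refer to $f$, $g$, or any measurement.

The command is produced by the learn-control algorithm of \cite{OIT}, run on a slower time scale. It uses a continuous \emph{goodness function} $G(t,x,y)$, where $y\in\RR^m$ is a candidate for $\dot x_1$. We assume that $G$ is Lipschitz for $t\geq0$, $x\in\cX$, and $y$ in any bounded set.

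\begin{algorithm}
\label{alg}
Given $0<\delta\leq 1/2$, let $\varepsilon=\tau\lceil\delta^2/\tau\rceil$ and $u^*=0$. Repeat the following cycle.
\begin{enumerate}[1)]
\item Let $v^0=u^*$, and choose $v^i=u^*\pm\delta e_i\in\cU_a$ for $i=1,\ldots,m$.
\item For $i=0,\ldots,m$, apply $u=v^i+\xi$ for time $\varepsilon$. Let $y^i$ be the resulting increment of $x_1$ divided by $\varepsilon$.
\item Let $\tilde y:\RR^m\to\RR^m$ be the affine map with $\tilde y(v^i)=y^i$ for all $i$.
\item At the current time $t$, let $u^*$ maximize $G(t,x(t),\tilde y(u))$ over $u\in\cU_a$, with ties broken lexicographically.
\end{enumerate}
\end{algorithm}

\section{Performance Bounds}
\label{bounds}

\subsection{Averaging}

We measure the local nonuniformity of a probability density $\rho$ by
$$\omega_s(\rho)=\sup_{z\in Q_s}\|\rho(\cdot+z)-\rho\|_1.$$
The following lemma says that a stage doubles the scale on which the state is uniformly distributed. Its proof occupies Appendix~\ref{appstage}.

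\begin{lemma}
\label{stage}
Let $0<a<1$. There exist $L_*$, $c$, and $C$, depending only on the data and $a$, such that the following holds whenever $L\geq L_*$ and $(1+K)L^{12}s\leq c$. Let the state at some time be uniformly distributed on $x_*+Q_s$, with $x_*$ within distance $1$ of $\cX$. Apply the sum of a constant command and a stage with parameters $(s,L)$. Then the density $\rho_t$ of the state $t$ time units later satisfies
$$\frac{1}{L^9s}\int_0^{L^9s}\omega_{2s}(\rho_t)\,dt\leq CL^{-1/(4r)}.$$
\end{lemma}

Applying Lemma~\ref{stage} at all scales leads to our main result. It is proved in Appendix~\ref{appperf}, together with the remaining claims of this section.

\begin{theorem}
\label{main}
Let $0<\theta<1$ and $a=\theta/(4+4M_0)$. There exist $L$, $c$, and $C$, depending only on the data and $\theta$, with the following property. Let \eqref{sys} satisfy A1--A3, let $(1+K)\sigma\leq c$, and let $\mu$ be any probability measure on $Q_\sigma$. Apply $u=v+\xi$, where $\xi$ is given by Definition~\ref{signal}, and where $v\in\cU_a$ is constant on each period and is chosen in any way from the information available when that period begins. Then, for all $T,\lambda>0$, with probability at least $1-C(1+T/\sigma)e^{-c\lambda/\sigma}$,
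\begin{equation}
\label{avg}
\left|x_1(t'')-x_1(t')-\int_{t'}^{t''}\big(\bar f(t,x(t))+\bar g(t,x(t))v(t)\big)dt\right|\leq\theta(t''-t')+\lambda
\end{equation}
simultaneously for all $0\leq t'\leq t''\leq\min(T,T_\cX)$.
\end{theorem}

In other words, the plant responds to commands as the averaged system would under a small disturbance. Theorem~\ref{main} assumes nothing about the averaged dynamics or about the rule that selects the commands. It also imposes no relation between the strength of the drift and that of the actuators.

\subsection{Learning and Control}

Once \eqref{avg} holds, the test commands of Algorithm~\ref{alg} reveal the averaged dynamics. We obtain the following counterpart of the performance bound in \cite[Section VI]{OIT}.

\begin{theorem}
\label{myopic}
There exists $C$, depending only on the data, $M_1$, and $G$, such that the following holds for every $0<\delta\leq1/2$ and some $c>0$ that also depends on $\delta$. Take $a$ and $L$ from Theorem~\ref{main} with $\theta=\delta^2$. Let \eqref{sys} satisfy A1--A3 and have a coarse model with resolution $\sigma\leq c/(1+K)$ and error $\delta^2$. Then, for every $T>0$, with probability at least $1-(1+T)e^{-c/\sigma}$, Algorithm~\ref{alg} achieves
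\begin{equation}
\label{good}
G\left(t,x(t),\frac{x_1(t+\varepsilon)-x_1(t)}{\varepsilon}\right)\geq\max_{u\in\cU}G\big(t,x(t),(f^\circ+g^\circ u)(t,x(t))\big)-C\delta
\end{equation}
at all multiples $t$ of $\varepsilon$ with $(m+1)\varepsilon\leq t\leq\min(T,T_\cX)-\varepsilon$.
\end{theorem}

The state is sampled at intervals of about $\delta^2$, however rough the true dynamics are. Suitable goodness functions now turn \eqref{good} into guarantees for the entire run. The first one below is the extremal aiming rule of Krasovskii and Subbotin \cite{KSu}.

\begin{corollary}
\label{reach}
Consider either of the following tasks.
\begin{enumerate}[(i)]
\item Let $x^*:[0,T]\to\RR^n$ be a trajectory of the coarse model, with $x^*(0)=x_0$ and a control in $\cU$, whose closed $R$-neighborhood lies in the interior of $\cX$. The task is to keep $|x(t)-x^*(t)|<R$ on $[0,T]$. Take $G=-(x_1-x_1^*(\min(t,T)))\cdot y$.
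\item Let $W\in C^2(\RR^n)$, with $W(x_0)\leq 0$ and $\{W\leq 1\}$ in the interior of $\cX$. Assume that, for some $\theta_0>0$,
$$\nabla W\cdot Ax+\min_{u\in\cU}\nabla_{x_1}W\cdot(f^\circ+g^\circ u)\leq-\theta_0\quad\text{whenever }0\leq W\leq 1.$$
The task is to keep $W(x(t))<1$ on $[0,T]$. Take $G=-\nabla_{x_1}W(x)\cdot y$.
\end{enumerate}
There exist $\delta,c>0$ such that, under the hypotheses of Theorem~\ref{myopic}, Algorithm~\ref{alg} completes the task with probability at least $1-(1+T)e^{-c/\sigma}$. They depend only on the data, $M_1$, and on $(R,T)$ in case (i) or $(W,\theta_0)$ in case (ii).
\end{corollary}

Suppose that $x^*$ meets the constraints of Problem~\ref{rap} with clearance $R$. By part (i), the true system then meets them with the same arrival time, and the controller needs to be told only the route. Up to the arbitrarily small clearance, the optimal time of the coarse model is thus attained. No shorter time can be guaranteed, since a coarse model satisfying A1--A3 could itself be the true system. Part (ii) addresses the avoid problem: it gives safety for time $e^{c/(2\sigma)}$ with probability at least $1-2e^{-c/(2\sigma)}$.

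\begin{remark}
The switching times of $\xi$ accumulate at the beginning of each period. If a Lipschitz bound for the true system is known, the proof of Theorem~\ref{main} allows all stages beyond some index $J$ to be dropped. The input is then piecewise constant, and only $J$ depends on that bound.
\end{remark}

\section{Limits of Performance}
\label{limits}

In this section, a \emph{deterministic controller} is any causal rule for which the closed loop has a unique solution on every time interval, for every system satisfying A1. It may observe the state continuously and remember its entire past. A \emph{controller} is a random choice of such a rule.

\begin{theorem}
\label{lower}
Let $r\geq2$, $m\geq 3$, $A_j=I$, and $q=x_r$. Let $0<\sigma\leq 1$, and let $\mu$ be uniform on $Q_\sigma$. There exists $C$, depending only on $m$ and $r$, such that the following hold.
\begin{enumerate}[(i)]
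\item Let $x^*$ be the motion with $q^*(t)=2te_3$, and let $x_0=x^*(0)$. For every controller there is a time-invariant system satisfying A1--A3, with $g=I$, $M_0=2$, $K=0$, and $\bar f=0$, on which $\max_{t\leq 1}|x(t)-x^*(t)|\geq 1$ with probability at least $e^{-C/\sigma}$. For a deterministic controller, this probability is $1$.
\item There is a time-invariant system satisfying A1--A3, with $g=I$, $M_0=2$, $K=C/\sigma$, and $\bar f=0$, such that $|q_1(t)|\leq\sigma^r$ for all $t\geq0$ and all inputs when $x_0=0$.
\item Let $\cG$ be a convex set of matrices containing a singular matrix and an invertible matrix $g^\circ$, and let $\beta>0$. There is a time-invariant system satisfying A1 and A2, with $f=0$, $K=0$, $g\in\cG$, and $|\bar g-g^\circ|\leq\beta$, in which no input moves $q$ out of a certain hyperplane when $x_0=0$.
\end{enumerate}
\end{theorem}

The task in (i) falls under Corollary~\ref{reach}, and its route requires no control effort in the coarse model. As $\sigma\to0$, the best achievable worst-case failure probability for this task is therefore
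$$\exp\big(-\Theta(1/\sigma)\big)=\exp\big(-\Theta(\ell^{-1/r})\big)$$
with randomization, and $1$ without it. In (ii) and (iii), the coarse model can move $q$ in any direction, while the true system cannot even when it is fully known. Thus, the restriction $K\sigma\leq c$ is sharp up to a constant, and the convex sets in A3 cannot be allowed to contain singular matrices.

\section{Future Work}
\label{future}

\begin{itemize}
\item Our constants are very conservative, and so is the number $J$ of stages needed under a known Lipschitz bound. An implementation would require a sharper account of actuator bandwidth.
\item The proof uses the linearity of the unactuated equations in \eqref{sys}. We do not know whether Theorem~\ref{main} extends to smooth nonlinear kinematics under a Lie bracket condition.
\item As in \cite{OIT}, the designer supplies the goodness function, here through a route or a barrier. Finding a route when even the coarse dynamics ahead are unknown is a separate problem, which dead ends make unsolvable in general.
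\end{itemize}

\section{Conclusion}
\label{conc}

Small wiggles of random duration make a system of the form \eqref{sys} behave as its local average, regardless of how rough it is in time and in the unactuated variables. Learning and control can then be carried out for the averaged system in a single run, even when the true drift is much stronger than the actuators. The price is a probability of failure which is exponentially small, and which no controller can eliminate.

\appendices

\section{Proof of Lemma \ref{stage}}
\label{appstage}

Constants in this appendix depend only on the data and $a$, and $L$ is sufficiently large. We write $\dv$ for the divergence in $x_1$, and $g_i=ge_i$, so that $g_0=0$.

\subsection{Normalization}

Let the stage begin at time $t_*$. The graphs of all its trajectories lie in a cube of side $CL^9s$ centered at $(t_*,x_*)$. For small $c$, this cube lies in a ball of radius $\gamma$. Compose $g$ with the nearest-point projection onto the cube, which does not change the trajectories. By A3, $g$ now takes values in a compact convex set $\cG$ of matrices with norm at most $M_0$ and smallest singular value at least $\gamma$. It is still $K$-Lipschitz in $x_1$, and it changes by at most $CKL^9s$ when only $x_1$ varies.

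Mollification of $f$ and $g$ preserves these properties. As the mollification is removed, the laws of the state converge weakly, and $\omega_{2s}$ is lower semicontinuous under weak convergence. By Fatou's lemma, we may thus assume that $f$ and $g$ are smooth with bounded derivatives.

Next, measure time in units of $L^2s$, and $x_j$ in units of $(L^2s)^j$. With $b=f+gv$, the system becomes $\dot x_1=b+g\xi$, $\dot x_{j+1}=A_jx_j$. The wiggles have length $1$, and the initial law is uniform on a translate of $Q_{1/L^2}$. Let $g^\sharp$ be the function $g$ with $x_1$ frozen at $0$. Since $KL^{12}s\leq1$,
\begin{equation}
\label{norm}
|b|\leq C,\qquad|\dv b|+|\dv g_i|\leq CL^{-10},\qquad|g-g^\sharp|\leq CL^{-3}.
\end{equation}
We have to bound the average of $\omega_{2/L^2}(\rho_t)$ over $0\leq t\leq L^7$.

\subsection{A Single Wiggle}

Consider one wiggle, and shift time so that it occupies $[0,1]$. Let $\Phi^i_{t',t}$ be the flow from time $t'$ to time $t$ with $\xi=ae_i$. Define unitary operators $U^i_{t',t}$ on $L^2(\RR^n)$ by
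$$(U^i_{t',t}h)\circ\Phi^i_{t',t}=(\det D\Phi^i_{t',t})^{-1/2}h.$$
They map the square root of a density to the square root of the transported density. For a real function $h_*$ with $\|h_*\|_2=1$, put
$$h^i(t)=U^i_{0,t}h_*,\quad h=h^0,\quad d^i=h^i-h,\quad d(t)=\sum_{i=1}^m\|d^i(t)\|_2,\quad\Delta=\int_0^1d(t)\,dt.$$
Both sides of the estimates in the next two lemmas are continuous in $h_*\in L^2$. In proving them, we may therefore assume that $h_*$ is smooth with compact support. Then
\begin{equation}
\label{transp}
\partial_th^i+Ax\cdot\nabla h^i+\dv\big((b+ag_i)h^i\big)=\tfrac12h^i\dv(b+ag_i).
\end{equation}

Let $k=(k_1,\ldots,k_r)$ be the frequency variable, let $P=2\,r!$, and define
$$Y=\sum_{j<r}(A_j^{\top}k_{j+1})\cdot\nabla_{k_j},\qquad w(k)=\Big(1+\sum_{j=1}^r|k_j|^{P/j}\Big)^{1/P}.$$
The vector field $Y$ is divergence-free, and the Fourier transform turns $Ax\cdot\nabla$ into $-Y$. The weight $w$ is smooth, $w\geq 1$, and $|k_j|\leq w^j$. Consequently, $|Y(w^P)|\leq C\sum_j w^{P-j}w^{j+1}$, so that $|Yw|\leq Cw^2$. Since $|k_1|\leq w$, \eqref{norm} and \eqref{transp} give
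\begin{equation}
\label{eqh}
(\partial_t-Y)\hat h=wE,\qquad\|E(t)\|_2\leq C.
\end{equation}
Subtracting the equations for $h^i$ and $h$, we get
$$(\partial_t+Ax\cdot\nabla)d^i=-a\dv(g_ih)-\dv\big((b+ag_i)d^i\big)+\tfrac12d^i\dv(b+ag_i)+\tfrac a2h\dv g_i.$$
Replacing $g_i$ by $g_i^\sharp$ in the first term and using \eqref{norm}, we obtain
\begin{equation}
\label{eqd}
(\partial_t-Y)\hat d^i=-\mathrm{i}a\,k_1\cdot\widehat{g^\sharp_ih}+wE^i,\qquad\|E^i(t)\|_2\leq C\big(d(t)+L^{-3}\big).
\end{equation}

The wiggles act only on $x_1$, so they give little direct information about the frequencies in
$$\cN=\{k\mid w(k)\geq L(1+|k_1|)\}.$$
We first show that the kinematics sweep $\hat h$ out of this set.

\begin{lemma}
\label{freq}
$\int_0^1\|\mathbf 1_{\cN}\hat h(t)\|_2^2\,dt\leq CL^{-1/r}$.
\end{lemma}

\begin{proof}
We use two classical inequalities \cite{BE} for a real polynomial $p$ of degree at most $N$ on an interval $\mathcal I$. Markov's inequality states that $\sup_{\mathcal I}|p'|\leq2N^2|\mathcal I|^{-1}\sup_{\mathcal I}|p|$. Remez's inequality implies that $\sup_{\mathcal I}|p|\leq(4|\mathcal I|/|\mathcal E|)^N\sup_{\mathcal E}|p|$ for every $\mathcal E\subseteq\mathcal I$ of positive measure.

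Fix an integral curve $k(t)$ of $-Y$. Put $z(t)=\hat h(t,k(t))$ and $\mathcal E=\{t\in[0,1]\mid k(t)\in\cN\}$. Along the curve, $\dot z=wE$ and $|\frac{d}{dt}w^{-1}|\leq C$. Moreover, $k_1(t)$ is a polynomial of degree at most $r-1$. Its derivative of order $j-1$ equals $\pm A_1^{\top}\cdots A_{j-1}^{\top}k_j(t)$, which has norm at least $c|k_j(t)|$ because the matrices $A_j^\top$ are injective.

Take $t'\in\mathcal E$, and let $w'=w(k(t'))\geq L$. For a small constant $c$, we have $w\leq2w'$ on $\mathcal I=\{t\in[0,1]\mid|t-t'|<c/w'\}$, and $|\mathcal I|$ is comparable to $1/w'$. Thus,
\begin{equation}
\label{supz}
\sup_{\mathcal I}|z|^2\leq\frac2{|\mathcal I|}\int_{\mathcal I}|z|^2+2|\mathcal I|\int_{\mathcal I}|\dot z|^2\leq\frac C{|\mathcal I|}\int_{\mathcal I}\big(|z|^2+|E|^2\big).
\end{equation}
Since $w'\geq2$, some $j$ satisfies $|k_j(t')|\geq c(w')^j$. By Markov's inequality, $\sup_{\mathcal I}|k_1|\geq cw'$. On the other hand, $|k_1|\leq2w'/L$ on $\mathcal E\cap\mathcal I$. Remez's inequality, applied to a suitable component of $k_1$, gives $|\mathcal E\cap\mathcal I|\leq CL^{-1/r}|\mathcal I|$. With \eqref{supz},
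$$\int_{\mathcal E\cap\mathcal I}|z|^2\leq CL^{-1/r}\int_{\mathcal I}\big(|z|^2+|E|^2\big).$$
Cover the compact set $\mathcal E$ by finitely many such intervals so that no point lies in more than two, and add the estimates. Finally, integrate over $k(0)$. The flow of $Y$ preserves volume, so the claim follows from \eqref{eqh}.
\end{proof}

\begin{lemma}
\label{coer}
$\displaystyle\int_0^1\sup_{z\in Q_{2/L^2}}\|h(t,\cdot+z)-h(t)\|_2^2\,dt\leq C\big(L^{-1/(2r)}+L^2\Delta\big)$.
\end{lemma}

\begin{proof}
For a unit vector $p\in\RR^m$, the convex set $\{M^{\top}p\mid M\in\cG\}$ is at distance at least $\gamma$ from the origin. Hence, some unit vector $\nu_p$ satisfies $p\cdot M\nu_p\geq\gamma$ for all $M\in\cG$. Then $p'\cdot M\nu_p\geq\gamma/2$ whenever $|p'-p|\leq\gamma/(2M_0)$. A partition of unity produces a smooth map $\nu$ on the unit sphere, with $C^1$ norm at most $C$, such that
\begin{equation}
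\label{nu}
p\cdot M\nu(p)\geq\gamma/2\qquad\text{for all }|p|=1,\ M\in\cG.
\end{equation}

Fix a smooth function $Z:\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $p=k_1/|k_1|$, define
$$\varphi=1-Z(|k_1|),\qquad\zeta=Z\left(\frac{w}{L(1+|k_1|)}\right),\qquad\chi_i=\frac{\mathrm{i}\,\zeta\varphi^2\nu_i(p)}{a|k_1|}.$$
On the support of $\chi_i$, we have $|k_1|\geq1$ and $w\leq4L|k_1|$. There, $|Yk_1|+|Yw|\leq Cw^2\leq CL^2|k_1|^2$. It follows that $|Y\zeta|\leq CL^2|k_1|$. The gradient of $\varphi^2\nu_i(p)/|k_1|$ is at most $C|k_1|^{-2}$. Hence,
\begin{equation}
\label{chi}
|w\chi_i|\leq CL,\qquad|Y\chi_i|\leq CL^2.
\end{equation}

Consider the functional
$$\Gamma(t)=\operatorname{Re}\sum_{i=1}^m\int\chi_i\,\hat d^i\,\overline{\hat h}\,dk.$$
We have $\Gamma(0)=0$ and $|\Gamma(t)|\leq CLd(t)$. By \eqref{eqh}, \eqref{eqd}, and integration by parts,
$$\dot\Gamma=\operatorname{Re}\int\zeta\varphi^2\,\big(p\cdot\widehat{g^\sharp h}\,\nu(p)\big)\overline{\hat h}\,dk+\operatorname{Re}\sum_i\int\Big(-(Y\chi_i)\hat d^i\overline{\hat h}+w\chi_iE^i\overline{\hat h}+w\chi_i\hat d^i\overline E\Big)dk.$$
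By \eqref{chi}, the second term is at most $CL^2(d(t)+L^{-3})$ in absolute value. Since $\zeta=1$ outside $\cN$, deleting $\zeta$ changes the first term by at most $C\|\mathbf 1_\cN\hat h\|_2$.

After this deletion, the multiplier in the first term depends only on $k_1$, while $g^\sharp$ depends only on $t$ and $x'=(x_2,\ldots,x_r)$. Let $\tilde h$ be the Fourier transform of $h$ in $x_1$ alone. By Plancherel's theorem in $x'$ and \eqref{nu}, the term equals
$$\iint\varphi^2\,\big(p\cdot g^\sharp(t,x')\nu(p)\big)\,|\tilde h(t,k_1,x')|^2\,dk_1\,dx'\geq\frac\gamma2\|\varphi\hat h\|_2^2.$$
Note that no derivative of $g^\sharp$ has been used. Altogether,
$$\frac\gamma2\|\varphi\hat h\|_2^2\leq\dot\Gamma+C\|\mathbf 1_\cN\hat h\|_2+CL^2d(t)+CL^{-1}.$$
Choose $t'\in[1-1/L,1]$ with $d(t')\leq L\Delta$. Integrate over $[0,t']$, use $\|\hat h\|_2=1$ on $[t',1]$, and apply Lemma~\ref{freq}. This gives
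\begin{equation}
\label{high}
\int_0^1\|\varphi\hat h\|_2^2\,dt\leq C\big(L^{-1/(2r)}+L^2\Delta\big).
\end{equation}

If $w(k)\geq3L$, then $\varphi=1$ or $k\in\cN$. If $w(k)<3L$ and $z\in Q_{2/L^2}$, then $|k\cdot z|\leq C\sum_j(6/L)^j\leq C/L$. Therefore, $|e^{\mathrm{i}k\cdot z}-1|^2\leq4\varphi^2+4\cdot\mathbf 1_\cN+CL^{-2}$. The claim follows from Plancherel's theorem, \eqref{high}, and Lemma~\ref{freq}.
\end{proof}

\subsection{The Entire Stage}

Let $\rho_0$ be the density at the beginning of a wiggle, and take $h_*=\sqrt{\rho_0}$. Let $\rho^{I,S}_t$ be the density at time $t$ given the draws $I$ and $S$, so that $\rho_t=\EE\rho_t^{I,S}$. After time $S$, the functions $\sqrt{\rho_t^{I,S}}$ and $h(t)$ evolve under the same unitary operators. Hence,
\begin{equation}
\label{unit}
\Big\|\sqrt{\rho^{I,S}_t}-h(t)\Big\|_2=\big\|d^I(\min(S,t))\big\|_2.
\end{equation}
For unit vectors $\alpha,\alpha'\in L^2$, we have $\|\alpha^2-\alpha'^2\|_1\leq2\|\alpha-\alpha'\|_2$. Also, the minimum of two independent uniform variables on $[0,1]$ has density at most $2$. Thus, \eqref{unit} gives $\int_0^1\|\rho_t-h(t)^2\|_1dt\leq C\Delta$. Since $\Delta\leq 2m$, Lemma~\ref{coer} yields
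\begin{equation}
\label{onestep}
\int_0^1\omega_{2/L^2}(\rho_t)\,dt\leq C\big(L^{-1/(2r)}+L^2\Delta\big)^{1/2}.
\end{equation}

We bound $\Delta$ by means of the entropy $H(\rho)=-\int\rho\log\rho$. It is finite here, because all densities are bounded and have compact support. By Liouville's formula and \eqref{norm}, $H(\rho_1^{I,S})\geq H(\rho_0)-CL^{-10}$. The inequality $\log y\geq2(1-y^{-1/2})$ gives
$$H(\rho_1)-\EE H(\rho_1^{I,S})=\EE\int\rho_1^{I,S}\log\frac{\rho_1^{I,S}}{\rho_1}\geq\EE\Big\|\sqrt{\rho_1^{I,S}}-\sqrt{\rho_1}\Big\|_2^2.$$
Each value of $I$ has probability $1/(m+1)$, and $\rho_1^{0,S}=h(1)^2$. By the triangle inequality and \eqref{unit} with $t=1$, the right-hand side is at least $c\sum_i\int_0^1\|d^i(S)\|_2^2\,dS$. This is the step that uses the random duration of a wiggle. We conclude that
\begin{equation}
\label{entropy}
\Delta^2\leq C\big(H(\rho_1)-H(\rho_0)+CL^{-10}\big).
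\end{equation}

Now sum \eqref{entropy} over the $L^7$ wiggles. The initial law is uniform on a translate of $Q_{1/L^2}$, so its entropy is at least $-C\log L$. Since $|\dot x_1|\leq C$, the final law is supported in a translate of $Q_{CL^7}$, so its entropy is at most $C\log L$. The average of $\Delta^2$ over the wiggles is therefore at most $CL^{-7}\log L$, and the average of $\Delta$ is at most $CL^{-3}$. Averaging \eqref{onestep} and using Jensen's inequality proves Lemma~\ref{stage}.\hfill$\square$

\section{Proofs of Performance Bounds}
\label{appperf}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{One period.} Condition on the past at the beginning of a period that starts in $\cX$, and shift time so that the period is $[0,\tau)$. The initial state and the command $v$ are now fixed. Let $F=f+gv$ and $\bar F=\bar f+\bar gv$. We claim that, if $L$ is large and $(1+K)L^{24}\sigma$ is small, then
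\begin{equation}
\label{period}
\left|\EE\int_0^\tau(F-\bar F)(t,x(t))\,dt\right|\leq C\tau L^{-1/(4r)},
\end{equation}
where $C$ depends only on the data and $a$. The interval $[0,t_0]$ contributes at most $CL^9\sigma=C\tau L^{-9}$. Let $V$ denote the integral over $[t_0,\tau]$.

Fix $J\geq1$. For $0\leq j\leq J$, consider an auxiliary process driven by the same input, in which the state jumps at the times $t_J,t_{J-1},\ldots,t_j$. The jump at time $t_i$ is independent of everything else and uniform on $Q_{s_i}$. Let $V_j$ be the value of $V$ for this process. The jumps have total size at most $C\sigma$, so all these processes stay within distance $1$ of $\cX$. Moreover, $L_j^{12}s_j\leq CL^{24}\sigma$ for every $j$. Thus, Lemma~\ref{stage} applies to every stage that begins with a jump.

We first compare $V_j$ and $V_{j-1}$. Condition on everything that precedes the jump at $t_j$, including $t_j$ itself. Given $T_j=t$, the state of both processes at the end of stage $j$ has the density $\rho_t$ of Lemma~\ref{stage}. The additional jump is uniform on $Q_{s_{j-1}}=Q_{2s_j}$, so it changes this density by at most $\omega_{2s_j}(\rho_t)$ in $L^1$. From then on, the two processes evolve by the same rule, and the integrals $V_j$ and $V_{j-1}$ are bounded by $C\tau$. As $T_j$ is uniform on $[0,L_j^9s_j]$, Lemma~\ref{stage} gives
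$$|\EE V_j-\EE V_{j-1}|\leq C\tau L_j^{-1/(4r)}=C\tau L^{-1/(4r)}j^{-2}.$$

Next, for every density $\rho$,
$$\left|\int(F-\bar F)(t,x)\rho(x)\,dx\right|=\left|\iint F(t,x)\big(\rho(x)-\rho(x-z)\big)\,dx\,d\mu(z)\right|\leq C\omega_{2\sigma}(\rho).$$
Since $\tau=L_0^9s_0$, Lemma~\ref{stage} applied to the last stage gives $|\EE V_0|\leq C\tau L^{-1/(4r)}$. Summing over $j$, we obtain $|\EE V_J|\leq C\tau L^{-1/(4r)}$, with $C$ independent of $J$.

Finally, the process that defines $V_J$ differs from the true one by a single jump of size at most $C2^{-J}\sigma$. By A1 and Gr\"onwall's inequality, $V_J\to V$ uniformly as $J\to\infty$. This proves \eqref{period}. The Lipschitz constant in A1 affects only the speed of this convergence.

\emph{Many periods.} Fix $L$ so that the right-hand side of \eqref{period} is at most $\theta\tau/4$. From now on, constants may depend on $\theta$, and $\tau$ is a constant multiple of $\sigma$. Let $X_k$ be the integral of $F-\bar F$ over period $k$, minus its conditional expectation given the past. Put $X_k=0$ if the period starts outside $\cX$. The $X_k$ are martingale differences with $|X_k|\leq C\tau$.

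Let $[t',t'']\subseteq[0,\min(T,T_\cX)]$ contain exactly $N$ full periods, numbered $k,\ldots,k+N-1$. Since $|g\xi|\leq M_0a\leq\theta/4$, the left-hand side of \eqref{avg} is at most
$$C_1\tau+\frac\theta2(t''-t')+|X_k+\cdots+X_{k+N-1}|,$$
where $C_1\tau$ accounts for incomplete periods. We may assume that $\lambda\geq2C_1\tau$, as otherwise the theorem is vacuous for large $C$. If \eqref{avg} fails, then $N\geq1$ and $|X_k+\cdots+X_{k+N-1}|\geq(\lambda+N\theta\tau)/2$. By the Azuma--Hoeffding inequality in each coordinate, this event has probability at most
$$2m\exp\left(-c\,\frac{(\lambda+N\theta\tau)^2}{N\tau^2}\right)\leq2m\exp\left(-2c\theta\lambda/\tau-c\theta^2N\right).$$
Summing over $N\geq1$ and $0\leq k\leq T/\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{myopic}]
We follow the argument of \cite{OIT}. Apply Theorem~\ref{main} with $\theta=\delta^2$ and $\lambda=\delta^4$. For sufficiently small $c$, we have $\delta^2\leq\varepsilon\leq2\delta^2$, and \eqref{avg} holds with probability at least $1-(1+T)e^{-c/\sigma}$. We work on this event. In the rest of the proof, $C$ does not depend on $\delta$.

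Fix $t$ as in the statement, and let $y^\circ(u)=(f^\circ+g^\circ u)(t,x(t))$. Time and state change by at most $C\delta^2$ over two cycles. Dividing \eqref{avg} by $\varepsilon$, we see that the measurements of the preceding cycle satisfy $|y^i-y^\circ(v^i)|\leq C\delta^2$. Every $u\in\cU$ is an affine combination of $v^0,\ldots,v^m$ with coefficients bounded by $C/\delta$. Both $\tilde y$ and $y^\circ$ are affine, so $|\tilde y-y^\circ|\leq C\delta$ on $\cU$. As $G$ is Lipschitz and $a\leq\delta^2$, the input $u^*$ selected at the end of that cycle maximizes $G(t,x(t),y^\circ(u))$ over $\cU$ up to an error $C\delta$. The command on $[t,t+\varepsilon)$ is within $\delta$ of $u^*$. By \eqref{avg}, the difference quotient in \eqref{good} is thus within $C\delta$ of $y^\circ(u^*)$, and \eqref{good} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{reach}]
We work on the event from Theorem~\ref{myopic}, and denote the difference quotient in \eqref{good} by $y$.

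(i) Let $z=x-x^*$. Let $\bar u\in\cU$ and $y^*$ be the averages over $[t,t+\varepsilon]$ of the control of $x^*$ and of $\dot x_1^*$, respectively. Then $|y^*-(f^\circ+g^\circ\bar u)(t,x(t))|\leq C(|z(t)|+\varepsilon)$. Taking $u=\bar u$ in \eqref{good} gives $z_1(t)\cdot(y-y^*)\leq C(|z(t)|^2+\delta)$. Since
$$z(t+\varepsilon)=z(t)+\varepsilon Az(t)+\varepsilon(y-y^*,0,\ldots,0)+O(\varepsilon^2),$$
we obtain $|z(t+\varepsilon)|^2\leq(1+C\varepsilon)|z(t)|^2+C\varepsilon\delta$. The error $z$ changes by at most $C\delta^2$ during any cycle, including the first. Hence, $|z|^2\leq Ce^{CT}\delta$ on $[0,\min(T,T_\cX)]$. For small $\delta$, this is less than $R^2$, which also rules out an exit from $\cX$ by time $T$.

(ii) While the state is in $\cX$, $W(x(t))$ changes by at most $C\delta^2$ during any cycle. Suppose that $0\leq W(x(t))\leq1/2$ at a sampling time after the first cycle. For small $\delta$, Taylor's formula and \eqref{good} give
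$$W(x(t+\varepsilon))-W(x(t))\leq\varepsilon(-\theta_0+C\delta)<0.$$
By induction, $W(x(t))\leq C\delta^2<1/2$ on $[0,T]$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Let $\ell=\sigma^r$. Fix a smooth function $\chi:\RR\to[0,1]$ which equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Let $\phi(y)=\sum_{i\in\mathbb Z}(-1)^i\chi(y-i)$. As $\phi(y+1)=-\phi(y)$, its average over every interval of length $2$ is zero.

(i) For a bounded Lipschitz function $\psi:\RR\to\RR$, define
$$f^\psi(x)=2\phi\left(\frac{q_2-\psi(q_3)}{\ell}\right)e_1.$$
This drift does not depend on $x_1$, and averaging in $q_2$ shows that $\overline{f^\psi}=0$.

Run a deterministic controller on the auxiliary system with $f=2e_1$ and $g=I$. The first component of $x_1$ grows at rate at least $1$. Hence, $|x-x^*|$ first reaches $1$ at some time $t'\leq1$. On $[0,t']$, we have $1\leq\dot q_3\leq3$, and the derivatives of $q$ up to order $r$ are bounded by $C$. Along this trajectory, we can therefore write $q_2=\psi_0(q_3)$, where the derivatives of $\psi_0$ of orders $0,\ldots,r-1$ are bounded by $C$ and the last of them is $C$-Lipschitz. Extend $\psi_0$ to $[0,3]$ by its Taylor polynomial at $q_3(t')$.

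By the theorem of Kolmogorov and Tikhomirov \cite{KTi}, for $0<\eta\leq1$ the class of functions on $[0,3]$ with such bounds contains an $\eta$-net in the uniform norm with at most $\exp(C\eta^{-1/r})$ elements. Let $\Psi$ be such a net for $\eta=\ell/4$, and extend its elements to $\RR$ by constants. It has at most $e^{C/\sigma}$ elements and does not depend on the controller. For some $\psi\in\Psi$, we have $f^\psi=2e_1$ along the above trajectory. By uniqueness, that trajectory is also the run of the controller on $f^\psi$ up to time $t'$.

Thus, every deterministic controller fails on some $f^\psi$, $\psi\in\Psi$. For a general controller, the failure probabilities on these systems sum to at least $1$, so one of them is at least $e^{-C/\sigma}$.

(ii) The quantity $S=(d/dt+1/\sigma)^{r-1}q_1$ is a linear function of the state. Let $\operatorname{sat}$ denote the projection onto $[-1,1]$. For a small constant $\kappa>0$, define
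$$f_0(x)=-2\operatorname{sat}\left(\frac{S}{\kappa\sigma}\right)\chi\left(\frac{q_1}{\ell}\right)e_1.$$
Let $f$ equal $f_0$ for $|q_1|\leq\ell/2$, and extend it so that it changes sign whenever $q_1$ increases by $\ell$. Then $\bar f=0$, and $f$ is $2/(\kappa\sigma)$-Lipschitz in $x_1$.

Start from $x_0=0$. As long as $|S|\leq\kappa\sigma$, solving the stable linear equation that defines $S$ gives $|q_1^{(r-j)}|\leq C\kappa\sigma^j$ for $j=1,\ldots,r$. For small $\kappa$, it follows that $|q_1|\leq\ell/4$ and $|\dot S-q_1^{(r)}|\leq1/2$. When $|S|$ is close to $\kappa\sigma$, the restoring force is close to $2$ and the input is at most $1$, so $|S|$ decreases. Hence, $|S|<\kappa\sigma$ and $|q_1|\leq\ell/4$ for all time.

(iii) Let $M\in\cG$ be singular, and let $p$ be a unit vector with $p^{\top}M=0$. For $\eta>0$, put
$$g(x)=g^\circ+\chi\left(\frac{p\cdot q}{\eta\ell}\right)(M-g^\circ)\in\cG.$$
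The slab on which $g\neq g^\circ$ occupies at most a fraction $C\eta$ of any translate of $Q_\sigma$. Thus, $|\bar g-g^\circ|\leq\beta$ for small $\eta$. While $|p\cdot q|\leq\eta\ell/4$, the derivative of order $r$ of $p\cdot q$ equals $p^{\top}Mu=0$. Starting from $x_0=0$, we therefore have $p\cdot q=0$ for all time.\hfill$\square$

\end{document}
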